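\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bx}{\mathbf x}
\newcommand{\bA}{\mathbf A}
\newcommand{\bs}{\mathbf s}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\hth}{\widehat{\boldsymbol\theta}}
\newcommand{\hbe}{\widehat{\boldsymbol\beta}}
\newcommand{\pl}{\underline p_t}
\newcommand{\pu}{\overline p_t}
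\newcommand{\rev}{\operatorname{rev}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{A Short Proof of the Regret Bound for\\ Source-Aware Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who learns from purchase decisions often fits the valuation parameter and the noise distribution to the same exploration data. The SALE policy of Zou, Li and Zheng does so for strategic buyers with high-dimensional features, and it lets each estimate decide where the next exploration prices are drawn. Its regret bound was obtained through a localized empirical-process analysis and a multistage recovery argument. We give a short proof for the same policy under the same assumptions. The key observation is that the Lasso step sees the purchase indicators but not the prices. Given the indicators, its fitted values are fixed while the prices are still independent, so the kernel estimator is built from ordinary sums of independent terms. Recovery from a poor estimate reduces to one scalar recursion. The only concentration tools are the scalar inequalities of Azuma--Hoeffding and Bernstein, and the original restriction on the horizon is no longer needed.
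\end{abstract}

\section{Introduction}

Personalized pricing requires a seller to learn both how features shift willingness to pay and how the remaining market noise is distributed. A common approach posts random prices for a while, regresses the purchase outcomes on the features, and then smooths the same outcomes against the fitted residuals \citep{FGY,CCGL}. When buyers can misreport their features at a cost, the seller must also correct for their reports \citep{LYWS}.

\citet{ZLZ} combine these ingredients in a sparse high-dimensional model in which some features are verified and others are self-reported. Their SALE policy draws each exploration price from an interval computed from the buyer's verified features and the previous parameter estimate. Their main result, Theorem~4, bounds the regret of SALE-K, the version with known manipulation cost. Two dependencies account for most of its proof. Within an episode, the kernel estimator uses residuals from a Lasso fit to the same sample. Across episodes, a poor fit misplaces the next intervals and so biases the next fit. In this paper, we treat both dependencies by elementary means.

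\subsection{Main Contributions}

We reprove that theorem from the model assumptions, without invoking any result of \citet{ZLZ}. Three changes shorten the argument.

First, we need no uniformity over the parameter. The original proof controls the kernel process over a Lasso cone, using window-occupancy bounds, symmetrization, the contraction principle, convex concentration and the Klein--Rio inequality. We condition on the features and purchase indicators. This freezes the fit and leaves the prices independent with explicit densities, so Bernstein's inequality on a one-dimensional grid suffices.

Second, we use one Lasso inequality where the original proof has three: one under valid coverage, one for global contraction and one for local re-entry. The bias enters our inequality with coefficient one, so it contracts at every scale. Iterating it from the last failure of concentration bounds the mean squared error in every episode. No population projections, trigger events or recovery windows are required.

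Third, we do not ask all exploration intervals to cover the valuations. Observations with a large prediction error are counted by Markov's inequality and charged their worst-case contribution. No sample-size threshold involving the dimension or sparsity remains, and the regret bound therefore holds for every horizon.

\subsection{Related Work}

\paragraph{Pricing with Strategic Buyers.}
The quadratic-cost reporting model follows \citet{LYWS}. The source-aware model, the policy and the regret bound are due to \citet{ZLZ}, whose proof is the only earlier one we know. We keep several of their ideas: the chord bound on the truncation bias, the faster contraction of that bias near the truth, and the use of the $\ell_1$ constraint to absorb the Gram-matrix error into the penalty. The passage from estimation error to regret follows their argument and that of \citet{FGY}. All of these steps are proved below.

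\paragraph{Pricing with Unknown Noise.}
\citet{FGY} justify reuse of the exploration sample by a covering argument over the parameter, and \citet{ZLZ} localize this analysis to exploit sparsity. \citet{CDFW} fit the mean valuation in a separate initial stage and condition on that fit. In contrast, we condition on a fit computed from the same periods as the kernel estimator.

\paragraph{Related Topics in Statistics.}
Fitting with one part of each observation and reasoning with the conditional law of the rest is the principle of data fission \citep{LDWR}. Here the policy already provides such a division, and it is used only in the proof. Obtaining leading constant one from first-order optimality is a known device for sharp oracle inequalities \citep{KLT}.

\subsection{Organization and notation}

Sections~\ref{sec:setting} and~\ref{sec:policy} restate the model and policy of \citet{ZLZ}. Section~\ref{sec:regret} states the results, and Section~\ref{sec:end} discusses their scope. The Supplementary Material contains the proofs.

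We write $x_+=\max\{x,0\}$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. As in \citet{ZLZ}, constants $c,C,C_1,\ldots$ may depend on the noise law, the kernel, the tuning constants, and the fixed bounds and margins in the model and assumptions. They do not depend on the horizon $T$, the episode, the dimension $d$, the sparsity $s_0$ or the cost parameter $\rho_A$. The symbols $\lesssim$ and $\asymp$ hide such constants. Relations between random variables hold almost surely.

\section{Problem Setting}\label{sec:setting}

The buyer in period $t$ has true features $\bx_t=(\bx_{t,\mathrm V},\bx_{t,\mathrm R},1)\in\mathbb R^D$, where $D=d+1$. The block $\bx_{t,\mathrm V}\in\mathcal B_{\mathrm V}$ is verified and the block $\bx_{t,\mathrm R}\in\mathcal B_{\mathrm R}$ is reportable. Her valuation is
\[
v_t=u_t+z_t\in[\delta_v,B-\delta_v],\qquad u_t=\bth_0^\top\bx_t,
\]
where $\delta_v>0$ and $\bth_0\in\Theta$ has $s_0\ge1$ nonzero entries. The noises $z_t$ are i.i.d.\ with mean zero, distribution function $F$ and support $(-\delta_z,\delta_z)$. Features may be dependent over time but are exogenous: the feature sequence, the noise sequence and the seller's random draws are mutually independent.

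The seller posts $p_t\in[0,B]$ and sees $y_t=\I\{p_t\le v_t\}$. Let $\cF_t$ be her history through period $t$. The expected revenue at price $p$ is $\rev_t(p)=p\{1-F(p-u_t)\}$. Let $g(u)$ maximize $p\{1-F(p-u)\}$ over $[0,B]$, with $g(u)=0$ if the maximum is zero, and put $p_t^*=g(u_t)$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\bigl[p_t^*\I\{p_t^*\le v_t\}-p_t\I\{p_t\le v_t\}\bigr]
=\sum_{t=1}^T\E[\rev_t(p_t^*)-\rev_t(p_t)],
\]
where the second equality holds because $z_t$ is independent of $(\bx_t,p_t)$.

\subsection{Source-Aware Feature Manipulation}

Reports are truthful in exploration periods. In exploitation periods the seller sees $\widetilde\bx_t=(\bx_{t,\mathrm V},\widetilde\bx_{t,\mathrm R},1)$, where $\widetilde\bx_{t,\mathrm R}$ is an unconstrained minimizer of
\[
g(\bth_0^\top\widetilde\bx_t)+\tfrac12(\widetilde\bx_{t,\mathrm R}-\bx_{t,\mathrm R})^\top\bA(\widetilde\bx_{t,\mathrm R}-\bx_{t,\mathrm R}),
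\]
selected measurably from $\bx_t$ and the past. The matrix $\bA$ is symmetric, positive definite and known to the seller. Put $\rho_A=\max\{1,\|\bA^{-1}\|_{\mathrm{op}}\}$.

\section{SALE Policy}\label{sec:policy}

Episode $k\ge1$ of SALE-K has length $\ell_k=2^{k-1}\ell_0$. Its first $a_k$ periods form the exploration set $I_k$, and the rest form the exploitation set $I_k'$. Let $\cH_{k-1}$ be the history at its start. With $m$ the smoothness order of $F$, set
\[
\alpha=\frac{2m+3}{4m+1},\qquad \kappa=\frac{6m-6}{4m+1},\qquad
\Lambda_\ell=1+\log\ell+s_0\log D,\qquad \Gamma_k=1+\log(D\ell_k),
\]
and $X_k=(\ell_k\Lambda_{\ell_k})^\alpha$. The tuning constants are $\ell_0$, $c_a>0$, $c_\lambda>0$ and $C_\theta\ge3/\lambda_{\min}$, with $\lambda_{\min}$ from Assumption~\ref{a:gram}.

\subsection{Personalized Exploration and Valuation Parameter Estimation}

The episode begins with functions $L_k\le U_k$ of the verified features, where $L_1\equiv0$ and $U_1\equiv B$. With $\omega_{\min}=\min\{1,2\delta_z/B\}$, the policy sets
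\[
\omega_k=\max\Bigl\{\omega_{\min},\,B^{-1}\sup_{\mathcal B_{\mathrm V}}(U_k-L_k)\Bigr\},\qquad
a_k=\min\bigl\{\ell_k,\lceil c_aX_k\omega_k^{\kappa-2}\rceil\bigr\};
\]
here $2-\kappa=(2m+8)/(4m+1)$. For $t\in I_k$, write $\pl=L_k(\bx_{t,\mathrm V})$, $\pu=U_k(\bx_{t,\mathrm V})$ and $W_t=\pu-\pl$. The price $p_t$ is uniform on $[\pl,\pu]$. From the responses $Y_t=\pl+W_ty_t$, the policy computes
\begin{equation}\label{eq:lasso}
\hth_k\in\arg\min_{\bth\in\Theta}\Bigl\{\frac1{a_k}\sum_{t\in I_k}(Y_t-\bth^\top\bx_t)^2+\lambda_k\|\bth\|_1\Bigr\},
\qquad \lambda_k=c_\lambda\sqrt{\Gamma_k/a_k}.
\end{equation}
With $\varepsilon_k=4C_\theta W_xs_0\lambda_k+\delta_z$ and $W_x$ from Assumption~\ref{a:bound}, the next intervals are given by
\begin{align*}
L_{k+1}(\bx_{\mathrm V})&=\max\Bigl\{0,\ \min_{\mathbf q\in\mathcal B_{\mathrm R}}\hth_k^\top(\bx_{\mathrm V},\mathbf q,1)-\varepsilon_k\Bigr\},\\
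U_{k+1}(\bx_{\mathrm V})&=\min\Bigl\{B,\ \max_{\mathbf q\in\mathcal B_{\mathrm R}}\hth_k^\top(\bx_{\mathrm V},\mathbf q,1)+\varepsilon_k\Bigr\}.
\end{align*}
An empty interval is replaced by $[0,B]$.

\subsection{Pricing Function Estimation and Calibrated Exploitation}

Given a kernel $K$ and the bandwidth $b_k=(\omega_k/a_k)^{1/(2m+3)}$, the Nadaraya--Watson estimate of $F$ is
\[
\widehat F_k=\frac{\widehat h_0}{\widehat h_0+\widehat h_1},\qquad
\widehat h_i(u)=\frac1{a_kb_k}\sum_{t\in I_k}\I\{y_t=i\}\,K\Bigl(\frac{p_t-\hth_k^\top\bx_t-u}{b_k}\Bigr).
\]
Let $\phi(z)=z-\{1-F(z)\}/F'(z)$, and define $\widehat\phi_k$ in the same way from $\widehat F_k$. Put $I_g=[\delta_z,B-\delta_z]$ and $J^j=\{z:|z|\le\delta_zj/(j+1)\}$. The policy looks for the least $j\in\{1,\ldots,k\}$ with
\begin{equation}\label{eq:test}
\widehat\phi_k'>0\ \text{ on }J^j\qquad\text{and}\qquad\widehat\phi_k(J^j)\supseteq-I_g .
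\end{equation}
It inverts $\widehat\phi_k$ on this interval and sets $\widehat g_k(u)=u+\widehat\phi_k^{-1}(-u)$ for $u\in I_g$. Let $\hbe_k$ be the reportable block of $\hth_k$, and let $\widehat\chi_k=\hbe_k^\top\bA^{-1}\hbe_k$. For $t\in I_k'$, the price is the projection onto $[0,B]$ of
\[
\widehat g_k\bigl(\hth_k^\top\widetilde\bx_t+\widehat\chi_k\,\widehat g_k'(\hth_k^\top\widetilde\bx_t)\bigr).
\]
The price is $B/2$ if no $j$ satisfies \eqref{eq:test}, an argument leaves $I_g$, or a required quantity is undefined.

\section{Regret Analysis}\label{sec:regret}

After listing the assumptions, we bound the estimation errors of one episode in terms of the errors it inherits. We then close the resulting recursion and state the regret bound.

\subsection{Regularity Conditions}

The following are Assumptions 1--6 of \citet{ZLZ}.

\begin{assumption}\label{a:bound}
The sets $\mathcal B_{\mathrm V},\mathcal B_{\mathrm R}$ are nonempty and compact, their points have $\ell_\infty$-norm at most $W_x$, where $W_x\ge1$, and $\Theta=\{\bth:\|\bth\|_1\le W_\theta\}$.
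\end{assumption}

\begin{assumption}\label{a:gram}
For all $s,t$, the matrices $\bS_t=\E[\bx_t\bx_t^\top\mid\cF_{t-1}]$ have eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and satisfy $\|\bS_t-\bS_s\|_{\mathrm{op}}\le\eta_\Sigma\lambda_{\min}$. Here $\rho_z^2(1+\eta_\Sigma)<1$, with $\rho_z=\max\{1/2,\,1-\delta_z/(2W_xW_\theta)\}$.
\end{assumption}

\begin{assumption}\label{a:F}
On $(-\delta_z,\delta_z)$, the function $F$ has $m\ge3$ derivatives, $F^{(m)}$ is Lipschitz, and $F'>0$.
\end{assumption}

\begin{assumption}\label{a:phi}
We have $|g(u)-u|<\delta_z$ on $I_g$, and $\phi'\ge c_\phi>0$ on $(-\delta_z,\delta_z)$.
\end{assumption}

\begin{assumption}\label{a:report}
A fixed compact subset of the interior of $I_g$ contains $\bth_0^\top\widetilde\bx_t$ for all optimal reports.
\end{assumption}

\begin{assumption}\label{a:K}
The functions $K,K',K''$ are Lipschitz and vanish outside $[-1,1]$. Also $\int K=1$, and $\int s^jK(s)\,ds=0$ for $1\le j\le m-1$.
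\end{assumption}

These assumptions are in force from now on. We record their immediate consequences. The functions $F,F',\ldots,F^{(m)}$ are bounded and Lipschitz on $(-\delta_z,\delta_z)$. Since $z_t$ is independent of $u_t$ and its support extends to $\pm\delta_z$, we have $u_t\in[\delta_z+\delta_v,B-\delta_z-\delta_v]$.

For $u\in I_g$, Assumption~\ref{a:phi} makes $g(u)$ an interior maximizer. The first-order condition gives
\[
g(u)=u+\psi(u),\qquad \psi(u)=\phi^{-1}(-u),\qquad g'(u)=1-1/\phi'(\psi(u)).
\]
As $\phi$ is $C^2$, both $g$ and $g'$ are bounded and Lipschitz on $I_g$. Fix $j_0$ such that $J=J^{j_0}$ contains the compact set $\psi(I_g)$ in its interior. Define $\gamma>0$ and $J^+$ by
\[
J=[-\delta_z+3\gamma,\delta_z-3\gamma],\qquad J^+=[-\delta_z+\gamma,\delta_z-\gamma].
\]
Let $\bbe_0$ be the reportable block of $\bth_0$, let $\chi_0=\bbe_0^\top\bA^{-1}\bbe_0$, and let $\widetilde u_t=\bth_0^\top\widetilde\bx_t$. By Assumption~\ref{a:report}, the buyer's first-order condition holds in exploitation periods:
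\begin{equation}\label{eq:foc}
\widetilde\bx_{t,\mathrm R}=\bx_{t,\mathrm R}-\bA^{-1}\bbe_0\,g'(\widetilde u_t),\qquad\text{and hence}\qquad u_t=\widetilde u_t+\chi_0g'(\widetilde u_t).
\end{equation}

\subsection{Estimation Guarantees}

Let $\bD_k=\hth_k-\bth_0$, and let $\widehat\bS_k$ and $\overline\bS_k$ be the averages of $\bx_t\bx_t^\top$ and $\bS_t$ over $I_k$. We measure the parameter error by
\[
e_k=\max\{\bD_k^\top\widehat\bS_k\bD_k,\ \bD_k^\top\overline\bS_k\bD_k\}^{1/2},
\qquad\text{so that}\qquad \sqrt{\lambda_{\min}}\,\|\bD_k\|_2\le e_k\le2W_xW_\theta .
\]
Assumption~\ref{a:gram} gives $\bS_t\preceq(1+\eta_\Sigma)\bS_s$ for all $s,t$. Thus, in every period $t$ after $I_k$,
\begin{equation}\label{eq:future}
\E[(\bD_k^\top\bx_t)^2\mid\cF_{t-1}]\le(1+\eta_\Sigma)e_k^2 .
\end{equation}
The bias of the response in period $t\in I_k$, and its mean square over the episode, are
\[
\mu_t=\E[Y_t-u_t\mid\bx_t,\cF_{t-1}],\qquad \sigma_k^2=\frac1{a_k}\sum_{t\in I_k}\E[\mu_t^2\mid\cF_{t-1}].
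\]

\begin{theorem}\label{t:lasso}
Let $\nu>0$, and let $c_\lambda$ be large enough in terms of $\nu,B,W_x,W_\theta$. For each $k\ge1$ there is an event $\mathcal E_k$ with $\PP(\mathcal E_k^c)\le4(D\ell_k)^{-\nu}$ on which
\[
e_k\le\sigma_k+\lambda_k\sqrt{s_0/\lambda_{\min}},
\qquad\text{and}\qquad
\|\bD_k\|_1\le4C_\theta s_0\lambda_k\ \text{ if }\sigma_k=0 .
\]
\end{theorem}

For the noise distribution, write $\|f\|_J=\max_{0\le j\le2}\sup_J|f^{(j)}|$ and $\tau_k=\min\{1,\|\widehat F_k-F\|_J\}$. Set $\tau_k=1$ if $\widehat F_k$ is undefined somewhere on $J$.

\begin{theorem}\label{t:kernel}
There is a constant $k_0\ge\max\{2,j_0\}$ such that, for every $k\ge k_0$,
\[
\E[\tau_k^2\mid\cH_{k-1}]\lesssim b_k^{2m-2}\log(2\ell_k)+b_k^{-3}\,\E[e_{k-1}^2+e_k^2\mid\cH_{k-1}].
\]
\end{theorem}

Theorem~\ref{t:kernel} does not assume that the intervals cover the valuations, and its first term carries no factor of $s_0\log D$. The next lemma, a pathwise statement that includes the fallback price, converts estimation errors into lost revenue.

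\begin{lemma}\label{l:price}
For all $t$ and $p\in[0,B]$, we have $0\le\rev_t(p_t^*)-\rev_t(p)\lesssim(p-p_t^*)^2$. For $k\ge j_0$ and $t\in I_k'$,
\[
|p_t-p_t^*|\lesssim\rho_A^2\bigl(\tau_k+e_k+|\bD_k^\top\bx_t|\bigr).
\]
\end{lemma}

Appendix~\ref{app:est} proves these three results.

\subsection{Self-Recovery and Regret Guarantees}

The bias in one episode is controlled by the error in the one before. Put $\rho=\max\{\rho_z\sqrt{1+\eta_\Sigma},\,2^{-1/6}\}<1$. The following lemma condenses the clipping estimates of \citet[Appendix~C.1]{ZLZ}.

\begin{lemma}\label{l:bias}
We have $\sigma_1=0$, and $\sigma_k\le\min\{\rho,\,CDe_{k-1}\}\,e_{k-1}$ for $k\ge2$. Moreover, $\sigma_k=0$ whenever $\|\bD_{k-1}\|_1\le4C_\theta s_0\lambda_{k-1}$.
\end{lemma}

Theorem~\ref{t:lasso} and Lemma~\ref{l:bias} form a scalar recursion for $e_k$. Solving it shows that the Lasso keeps its usual rate in mean square, even when failed episodes are included. Define the deterministic quantities
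\[
n_k=\min\{\ell_k,X_k\},\qquad r_k=\sqrt{s_0\Gamma_k/n_k}.
\]
Since $\omega_{\min}\le\omega_k\le1$ and $\alpha>1/2$,
\begin{equation}\label{eq:sched}
a_k\asymp n_k\ge\sqrt{\ell_k},\qquad b_k\asymp n_k^{-1/(2m+3)},\qquad \sqrt{s_0}\,\lambda_k\asymp r_k .
\end{equation}

\begin{theorem}\label{t:recover}
If $c_\lambda$ is large enough, then $\E e_k^2\lesssim r_k^2$ for every $k\ge1$.
\end{theorem}

Let $K_T$ be the last episode that has begun by period $T$. The effective exploration width $\omega_{\mathrm K,T}$ is defined by
\[
\omega_{\mathrm K,T}^{\,\kappa}=\frac{\sum_{k\le K_T}X_k\,\E\omega_k^\kappa}{\sum_{k\le K_T}X_k}.
\]

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:bound}--\ref{a:K} hold and that $c_\lambda$ is large enough. Then there is a constant $C_{\mathrm K}$ such that SALE-K satisfies, for every $T\ge1$,
\[
\Reg(T)\le C_{\mathrm K}\,\rho_A^4\,\omega_{\mathrm K,T}^{\,\kappa}\,(T\Lambda_T)^\alpha .
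\]
\end{theorem}

This is the bound of \citet[Theorem~4]{ZLZ}, who state it for horizons with
\[
(T\Lambda_T)^\alpha\ge c_0\max\Bigl\{(1+s_0\log D)^{\frac{2m+3}{2m-2}},\ (1+s_0)^{\frac{6m+1}{2m+1}}(1+\log D)^{\frac{2m}{2m+1}}\Bigr\}.
\]
As in their proof, the width factor arises from the exploration loss and the kernel error, and the floor $\omega_k\ge\omega_{\min}$ absorbs the remaining terms. Appendix~\ref{app:reg} proves Lemma~\ref{l:bias} and Theorems~\ref{t:recover} and~\ref{t:main}.

\section{Conclusion and Discussion}\label{sec:end}

The regret bound for SALE-K follows from one Lasso inequality, one recursion and one conditional application of Bernstein's inequality. The proof uses neither the horizon condition nor the upper eigenvalue bound $\lambda_{\max}$. Because it works in mean square, it bypasses the intermediate high-probability statements of \citet{ZLZ} and does not reprove them. Their supplementary extension to an unknown cost matrix is not treated here.

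Theorem~\ref{t:kernel} relies on the fitted values being functions of the features and purchase indicators, and not on the form of the Lasso. It would be interesting to apply the same conditioning to nonparametric first stages such as that of \citet{CCGL}.

\clearpage
\section*{Supplementary Material}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

We use two classical inequalities. By the Azuma--Hoeffding inequality \citep{Azuma}, an average of $n$ martingale differences bounded by $M$ exceeds $x$ in absolute value with probability at most $2e^{-nx^2/(2M^2)}$. By Bernstein's inequality \citep[Theorem~2.10]{BLM}, a sum $S$ of independent centered variables bounded by $M$, with variance at most $v$, satisfies $\PP(|S|>\sqrt{2vx}+Mx)\le2e^{-x}$. For $N$ such sums, a union bound and integration of the tail give
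\begin{equation}\label{eq:bern}
\E\max_{j\le N}S_j^2\lesssim v\log(2N)+M^2\log^2(2N).
\end{equation}

We also use one property of the exploration intervals. For $k\ge2$ and $t\in I_k$, let $\xi_t^-=\bD_{k-1}^\top\bx_t$. Taking $\mathbf q=\bx_{t,\mathrm R}$ in the definitions of $L_k$ and $U_k$ gives
\begin{equation}\label{eq:ends}
\pl\le\max\{0,\,u_t+\xi_t^--\varepsilon_{k-1}\},\qquad
\pu\ge\min\{B,\,u_t+\xi_t^-+\varepsilon_{k-1}\},
\end{equation}
and this remains true if the interval is replaced by $[0,B]$. Since $\varepsilon_{k-1}\ge\delta_z$ and $u_t\in I_g$,
\begin{equation}\label{eq:cover}
|\xi_t^-|\le\gamma\quad\Longrightarrow\quad u_t+J^+\subseteq[\pl,\pu].
\end{equation}

\section{Proofs of Estimation Guarantees}\label{app:est}

\subsection{Proof of Theorem~\ref{t:lasso}}

Let $\widehat\bs$ and $\overline\bs$ be the averages over $I_k$ of $(Y_t-u_t)\bx_t$ and of its conditional mean $\E[\mu_t\bx_t\mid\cF_{t-1}]$. Define
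\[
\mathcal E_k=\bigl\{\|\widehat\bs-\overline\bs\|_\infty+2W_\theta\|\widehat\bS_k-\overline\bS_k\|_{\max}\le\lambda_k/4\bigr\}.
\]
Given $\cH_{k-1}$, the length $a_k$ is fixed. Each of the at most $2D^2$ entries involved is then an average of $a_k$ martingale differences bounded by $2W_x\max\{B,W_x\}$. Hence $\PP(\mathcal E_k^c)\le4D^2\exp(-cc_\lambda^2\Gamma_k)$, where $c$ depends only on $B,W_x,W_\theta$. This is at most $4(D\ell_k)^{-\nu}$ once $cc_\lambda^2\ge\nu+2$.

Write $\bD=\bD_k$, and let $S$ be the support of $\bth_0$. As $\Theta$ is convex, the objective in \eqref{eq:lasso} has nonnegative one-sided derivative at $\hth_k$ in the direction $-\bD$. Its quadratic part has gradient $2(\widehat\bS_k\bD-\widehat\bs)$ there. Convexity of the penalty therefore gives
\[
\bD^\top\widehat\bS_k\bD-\widehat\bs^\top\bD
\le\frac{\lambda_k}2\bigl(\|\bth_0\|_1-\|\hth_k\|_1\bigr)
\le\lambda_k\|\bD_S\|_1-\frac{\lambda_k}2\|\bD\|_1 .
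\]
Since $\|\bD\|_1\le2W_\theta$, we have $e_k^2\le\bD^\top\widehat\bS_k\bD+2W_\theta\|\widehat\bS_k-\overline\bS_k\|_{\max}\|\bD\|_1$. By Cauchy--Schwarz, $(\overline\bs^\top\mathbf v)^2\le\sigma_k^2\,\mathbf v^\top\overline\bS_k\mathbf v$ for every rational vector $\mathbf v$, and by continuity for all $\mathbf v$ at once. In particular $\overline\bs^\top\bD\le\sigma_ke_k$. On $\mathcal E_k$, these bounds combine to give
\[
e_k^2+\frac{\lambda_k}4\|\bD\|_1\le\sigma_ke_k+\lambda_k\|\bD_S\|_1
\le\bigl(\sigma_k+\lambda_k\sqrt{s_0/\lambda_{\min}}\bigr)e_k .
\]
The bound on $e_k$ follows. If $\sigma_k=0$, substituting it on the right yields $\|\bD\|_1\le4s_0\lambda_k/\lambda_{\min}\le4C_\theta s_0\lambda_k$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:kernel}}

By \eqref{eq:sched}, we can choose $k_0\ge\max\{2,j_0\}$ so that $b_k\le\gamma$ for all $k\ge k_0$. Write $n=a_k$ and $b=b_k\le1$. For $t\in I_k$, let $w_t=p_t-u_t$ and $\xi_t=\bD_k^\top\bx_t$, so that the fitted residual is $w_t-\xi_t$.

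\paragraph{Conditioning on purchases.}
Let
\[
\cX=\cH_{k-1}\vee\sigma(\bx_t:t\in I_k),\qquad \cY=\cX\vee\sigma(y_t:t\in I_k).
\]
The objective in \eqref{eq:lasso} is $\cY$-measurable, and all its minimizers have the same fitted values by strict convexity of the square. Hence \emph{every $\xi_t$ is $\cY$-measurable}. Given $\cX$, the pairs $(w_t,y_t)$ are independent by exogeneity. Conditioning each pair on its second coordinate preserves this, so \emph{the $w_t$ are independent given $\cY$}.

Define the $\cX$-measurable set $G^-=\{t\in I_k:|\xi_t^-|\le\gamma\}$ and the $\cY$-measurable set $G=\{t\in G^-:|\xi_t|\le\gamma\}$. The fraction $\varrho$ of $I_k$ outside $G$ satisfies
\begin{equation}\label{eq:bad}
\gamma^2\varrho\le e_k^2+\frac1n\sum_{t\in I_k}(\xi_t^-)^2 .
\end{equation}
Put $F_0=F$ and $F_1=1-F$, and fix $i\in\{0,1\}$. Let $t\in G^-$ and $\pi_t=\PP(y_t=i\mid\cX)$. By \eqref{eq:cover}, given $\cX$ the variable $w_t$ has density $1/W_t$ on $J^+$, and $\PP(y_t=i\mid w_t,\cX)=F_i(w_t)$. Bayes' rule then gives, for every bounded $f$ vanishing outside $J^+$,
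\begin{equation}\label{eq:bayes}
\E[\I\{y_t=i\}f(w_t)\mid\cY]=Q_t\int fF_i,\qquad Q_t=\frac{\I\{y_t=i\}}{W_t\pi_t}.
\end{equation}
Here $f$ may depend on $\cY$-measurable quantities. We have $\E[Q_t\mid\cX]=1/W_t$, and $Q_t\lesssim1$ because $W_t\pi_t\ge\int_{J^+}F_i>0$. Set
\[
q=\frac1n\sum_{t\in I_k}\frac1{\max\{W_t,\delta_z\}},\qquad
\overline Q=\frac1n\sum_{t\in G}Q_t,\qquad
V_i=\frac1n\sum_{t\in G^-}\Bigl(Q_t-\frac1{W_t}\Bigr).
\]
The number $q$ is $\cX$-measurable, does not depend on $i$, and satisfies $q\ge1/(B\omega_k)\ge1/B$. Since $W_t\ge2\delta_z-2\gamma\ge\delta_z$ on $G^-$, and the $Q_t$ are independent given $\cX$,
\begin{equation}\label{eq:Q}
|\overline Q-q|\le|V_i|+C\varrho,\qquad \E[\overline Q\mid\cX]\le q,\qquad \E[V_i^2\mid\cX]\lesssim1/n .
\end{equation}

\paragraph{Decomposition.}
We have $\widehat h_i=n^{-1}\sum_{t\in I_k}H_t$, where $H_t(u)=\I\{y_t=i\}\,b^{-1}K((w_t-\xi_t-u)/b)$. Always $\|H_t\|_J\lesssim b^{-3}$. For $t\in G$ and $u\in J$, the window $u+\xi_t+[-b,b]$ lies in $J^+$, so \eqref{eq:bayes} gives
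\[
\overline H_t(u):=\E[H_t(u)\mid\cY]=Q_t\int K(s)F_i(u+\xi_t+bs)\,ds .
\]
Differentiate $j\le2$ times and expand $F_i^{(j)}$ about $u+\xi_t$ to order $m-2$. The kernel moments remove the nonconstant terms. The remainder is $O(b^{m-1})$ because $F_i^{(j+m-2)}$ is Lipschitz. As $F_i^{(j)}$ is also Lipschitz, $\|\overline H_t-Q_tF_i\|_J\lesssim b^{m-1}+|\xi_t|$. With $M_i=n^{-1}\sum_{t\in G}(H_t-\overline H_t)$, we can write
\[
\widehat h_i-qF_i=M_i+\frac1n\sum_{t\in G}(\overline H_t-Q_tF_i)+(\overline Q-q)F_i+\frac1n\sum_{t\in I_k\setminus G}H_t .
\]
Using \eqref{eq:Q} and $n^{-1}\sum_{t\in I_k}|\xi_t|\le e_k$, we obtain
\begin{equation}\label{eq:dec}
\|\widehat h_i-qF_i\|_J\lesssim\|M_i\|_J+|V_i|+b^{m-1}+e_k+b^{-3}\varrho .
\end{equation}

\paragraph{Stochastic term.}
Given $\cY$, each $M_i^{(j)}(u)$ with $j\le2$ and $u\in J$ is a sum of independent centered terms bounded by $C/(nb^3)$. By \eqref{eq:bayes}, $\E[H_t^{(j)}(u)^2\mid\cY]\lesssim Q_tb^{-5}$ for $t\in G$, so the sum has variance at most $C\overline Q/(nb^5)$. Moreover, $M_i^{(j)}$ is $Cb^{-4}$-Lipschitz. Applying \eqref{eq:bern} on a grid of $n+1$ equally spaced points spanning $J$ gives
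\[
\E[\|M_i\|_J^2\mid\cY]\lesssim\frac{\overline Q\log(2n)}{nb^5}+\frac{\log^2(2n)}{n^2b^6}+\frac1{n^2b^8}.
\]
Since $m\ge3$, we have $b\gtrsim n^{-1/9}$, so the last two terms are $O(1/n)$. Now \eqref{eq:Q} and $1/q\le B\omega_k$ give
\begin{equation}\label{eq:stoch}
q^{-2}\,\E[\|M_i\|_J^2+V_i^2\mid\cX]\lesssim\frac{\omega_k\log(2n)}{nb^5}=b^{2m-2}\log(2n).
\end{equation}

\paragraph{The ratio.}
Let $\epsilon=\sum_{i=0}^1\|\widehat h_i/q-F_i\|_J$. Because $F_0+F_1=1$, we have $\|(\widehat h_0+\widehat h_1)/q-1\|_J\le\epsilon$. If $\epsilon\le1/2$, the quotient rule gives $\|\widehat F_k-F\|_J\lesssim\epsilon$. Hence $\tau_k\lesssim\min\{1,\epsilon\}$ in all cases. By \eqref{eq:dec} and the inequality $\min\{1,x+y\}^2\le2x^2+2y$ for $x,y\ge0$,
\[
\tau_k^2\lesssim q^{-2}\sum_{i=0}^1\bigl(\|M_i\|_J^2+V_i^2\bigr)+b^{2m-2}+e_k^2+b^{-3}\varrho .
\]
Take expectations given $\cH_{k-1}$, and apply \eqref{eq:stoch}, \eqref{eq:bad} and \eqref{eq:future}.\hfill$\square$

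\subsection{Proof of Lemma~\ref{l:price}}

On $u_t+J$, the function $\rev_t$ has bounded second derivative, and $\rev_t'(p_t^*)=0$. Taylor's theorem gives the first claim for $p$ in this interval. For other $p$, we have $|p-p_t^*|\ge c$, because $\psi(I_g)$ lies in the interior of $J$, while the loss is at most $B$.

For the second claim, let $Z=\tau_k+e_k+|\bD_k^\top\bx_t|$. Since $|p_t-p_t^*|\le B$, we may assume that $\rho_A^2Z$ is below a small constant of our choice. We have $\phi'=2+(1-F)F''/(F')^2$, the same formula holds for $\widehat\phi_k'$, and $F'\ge c$ on $J$. Therefore
\[
|\widehat\phi_k-\phi|+|\widehat\phi_k'-\phi'|\lesssim\tau_k\qquad\text{on }J .
\]
In particular $\widehat\phi_k'\ge c_\phi/2$ on $J$. Also $\widehat\phi_k(J)\supseteq-I_g$, since $-I_g$ lies in the interior of $\phi(J)$. Thus $j_0$ satisfies \eqref{eq:test}, the selected interval lies in $J$, and so does $\widehat\psi(u)=\widehat g_k(u)-u$ for $u\in I_g$. From $\widehat\phi_k(\widehat\psi(u))=-u=\phi(\psi(u))$, we get
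\[
c_\phi|\widehat\psi(u)-\psi(u)|\le|\phi(\widehat\psi(u))-\widehat\phi_k(\widehat\psi(u))|\lesssim\tau_k .
\]
Since $\widehat g_k'=1-1/\widehat\phi_k'(\widehat\psi)$ and $\phi'$ is Lipschitz on $J$, it follows that $|\widehat g_k-g|+|\widehat g_k'-g'|\lesssim\tau_k$ on $I_g$.

By \eqref{eq:foc}, $\|\widetilde\bx_t-\bx_t\|_2\lesssim\rho_A$. Hence $\widehat u=\hth_k^\top\widetilde\bx_t$ satisfies $|\widehat u-\widetilde u_t|\lesssim\rho_AZ$. Assumption~\ref{a:report} then places $\widehat u$ in $I_g$, and $|\widehat g_k'(\widehat u)-g'(\widetilde u_t)|\lesssim\rho_AZ$. Both parameters lie in $\Theta$, so $|\widehat\chi_k|\lesssim\rho_A$ and $|\widehat\chi_k-\chi_0|\lesssim\rho_Ae_k$. Using \eqref{eq:foc} again,
\[
|\widehat u+\widehat\chi_k\widehat g_k'(\widehat u)-u_t|\lesssim\rho_A^2Z .
\]
As $u_t$ is at least $\delta_v$ from the endpoints of $I_g$, the corrected argument also lies in $I_g$, and the fallback is not used. The claim follows because $g$ is Lipschitz, $|\widehat g_k-g|\lesssim\tau_k$, and projection onto $[0,B]$ cannot increase the distance to $p_t^*$.\hfill$\square$

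\section{Proofs of Self-Recovery and Regret Guarantees}\label{app:reg}

\subsection{Proof of Lemma~\ref{l:bias}}

Averaging $Y_t$ over the uniform price gives the point of $[\pl,\pu]$ nearest to $v_t$, also when $W_t=0$. Since the noise is centered,
\[
\mu_t=\E[(\pl-v_t)_+-(v_t-\pu)_+\mid\bx_t,\cF_{t-1}].
\]
This vanishes in episode $1$. For $k\ge2$, let $\zeta=(|\xi_t^-|+\delta_z-\varepsilon_{k-1})_+$, so that $\zeta\le|\xi_t^-|\le2W_xW_\theta$. If $\xi_t^-\le0$, then \eqref{eq:ends} and $v_t\in[0,B]$ give $\pl\le v_t$ and $(v_t-\pu)_+\le(\zeta-\delta_z+z_t)_+$. The case $\xi_t^->0$ is symmetric. Hence, for one choice of sign,
\[
|\mu_t|\le\int(\zeta-\delta_z\pm z)_+\,dF(z).
\]
The integrand is convex, so it lies below its chord over $[-\delta_z,\delta_z]$. As $F$ has mean zero, the integral is at most
\[
\tfrac12\{\zeta+(\zeta-2\delta_z)_+\}=\max\{\zeta/2,\ \zeta-\delta_z\}\le\rho_z\zeta .
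\]
The integrand is also at most $\zeta$ and vanishes outside an interval of length $\zeta$. As $F'$ is bounded, the integral is at most $C\zeta^2$.

Since $\zeta\le|\xi_t^-|\le W_x\|\bD_{k-1}\|_1\lesssim De_{k-1}$, we conclude that $|\mu_t|\le\min\{\rho_z,CDe_{k-1}\}|\xi_t^-|$. Now \eqref{eq:future} gives the bound on $\sigma_k$. If $\|\bD_{k-1}\|_1\le4C_\theta s_0\lambda_{k-1}$, then $\zeta=0$ for every feature vector, and so $\sigma_k=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:recover}}

Apply Theorem~\ref{t:lasso} with $\nu=2/\log_2(1/\rho)\ge12$, a number that does not depend on $c_\lambda$. We have $\sqrt{\ell_j}\le n_j\le\ell_j$, $n_j\le4n_{j-1}$ and $1\le s_0\Gamma_j\lesssim jD^2$. Therefore
\begin{equation}\label{eq:r}
2^{-j/2}\lesssim r_j\lesssim D\,2^{-j/5},\qquad r_{j-1}\le2r_j .
\end{equation}
Fix $k$. Let $N$ be the last $j\le k$ for which $\mathcal E_j$ fails, with $N=0$ if there is none. If $N=0$, applying Theorem~\ref{t:lasso} and Lemma~\ref{l:bias} alternately gives $\sigma_1=\cdots=\sigma_k=0$, and hence $e_k\lesssim r_k$.

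Suppose that $N\ge1$. For $N<j\le k$, the same two results give
\begin{equation}\label{eq:rec}
e_j\le\min\{\rho,\,C_1De_{j-1}\}\,e_{j-1}+C_1r_j .
\end{equation}
Iterate this with the factor $\rho$. By \eqref{eq:r} and $2^{-1/5}<\rho$,
\[
e_j\le\rho^{j-N}e_N+CD\rho^j\sum_{i\ge1}(2^{-1/5}/\rho)^i\le C_2D\rho^{j-N},\qquad N\le j\le k .
\]
Let $h\ge0$ be the least integer with $C_1C_2D^2\rho^h\le1/4$. Then $2^h=(\rho^{-h})^{\nu/2}\lesssim D^\nu$. For $N+h<j\le k$, the minimum in \eqref{eq:rec} is at most $1/4$, so
\[
\frac{e_j}{r_j}\le\frac12\,\frac{e_{j-1}}{r_{j-1}}+C_1 .
\]
For $j\le N+h$, boundedness of $e_j$ and \eqref{eq:r} give $e_j/r_j\lesssim2^{(N+h)/2}$. Together these bounds imply $e_k^2/r_k^2\lesssim2^ND^\nu$. Finally $\PP(N=j)\le\PP(\mathcal E_j^c)$, so
\[
\frac{\E e_k^2}{r_k^2}\lesssim1+\sum_{j\ge1}2^jD^\nu(D\ell_j)^{-\nu}\lesssim1 .
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{t:main}}

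Let $R_k$ be the expected regret of the whole of episode $k$. We show that
\begin{equation}\label{eq:episode}
R_k\lesssim\rho_A^4X_k\,\E\omega_k^\kappa .
\end{equation}
If $k<k_0$ or $\ell_k\le X_k$, this follows from $R_k\le B\ell_k$ and $\omega_k\ge\omega_{\min}$. Assume therefore that $k\ge k_0$ and $n_k=X_k$.

By Lemma~\ref{l:price}, it is enough to sum squared price errors. If $t\in I_k$ and $|\xi_t^-|\le\gamma$, then \eqref{eq:cover} places both $p_t$ and $p_t^*$ in $[\pl,\pu]$. Hence $(p_t-p_t^*)^2\le B^2\omega_k^2+B^2(\xi_t^-/\gamma)^2$ for every $t\in I_k$. For $t\in I_k'$, Lemma~\ref{l:price} and \eqref{eq:future} give $\E[(p_t-p_t^*)^2\mid\cF_{t-1}]\lesssim\rho_A^4(\tau_k^2+e_k^2)$. The quantities $a_k,b_k,\omega_k$ are $\cH_{k-1}$-measurable. Theorems~\ref{t:kernel} and~\ref{t:recover}, with \eqref{eq:future}, \eqref{eq:sched} and $r_{k-1}\le2r_k$, now yield
\begin{equation}\label{eq:three}
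\rho_A^{-4}R_k\lesssim\E[a_k\omega_k^2]+\Lambda_{\ell_k}\E[(\ell_k-a_k)b_k^{2m-2}]+\ell_kr_k^2X_k^{3/(2m+3)} .
\end{equation}

Put $\vartheta=(2m-2)/(2m+3)$, so that $\ell_k\Lambda_{\ell_k}=X_k^{1+\vartheta}$ and $(3-\kappa)\vartheta=\kappa$. The schedule gives $a_k\omega_k^2\lesssim X_k\omega_k^\kappa$. When $a_k<\ell_k$, it also gives
\[
b_k^{2m-2}=(\omega_k/a_k)^\vartheta\lesssim X_k^{-\vartheta}\omega_k^\kappa .
\]
The first two terms of \eqref{eq:three} are therefore $O(X_k\E\omega_k^\kappa)$. For the third, note that
\[
s_0\Gamma_k\lesssim\Lambda_{\ell_k}\log(2\ell_k)\lesssim\Lambda_{\ell_k}X_k^{2/(2m+3)}.
\]
That term is thus at most $C\ell_k\Lambda_{\ell_k}X_k^{-\vartheta}=CX_k$. Since $\omega_k\ge\omega_{\min}$, this proves \eqref{eq:episode}.

Every period has nonnegative expected regret, so completing the last episode gives
\[
\Reg(T)\le\sum_{k\le K_T}R_k\lesssim\rho_A^4\,\omega_{\mathrm K,T}^{\,\kappa}\sum_{k\le K_T}X_k
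\lesssim\rho_A^4\,\omega_{\mathrm K,T}^{\,\kappa}\,(T\Lambda_T)^\alpha .
\]
The last step uses $X_{k+1}\ge\sqrt2\,X_k$ and $\ell_{K_T}\le T+\ell_0$.\hfill$\square$

\end{document}
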